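\documentclass[runningheads]{llncs}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{tikz}
\usepackage{hyperref}

\newcommand{\dec}[1]{\mathrm{dec}(#1)}
\newcommand{\col}{\mathrm{col}}
\newcommand{\up}{{\uparrow}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\gen}[1]{\langle #1\rangle}
\newcommand{\Pt}{\mathsf{Point}}
\newcommand{\Ch}{\mathsf{Chain}}
\newcommand{\Fk}{\mathsf{Fork}}
\newcommand{\Lab}{\mathrm{Lab}}
\newcommand{\Ent}{\mathrm{Ent}}

\title{Extending Pure Euler Diagrams in Intuitionistic Logic: A Completeness Criterion and a Complexity Dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Extending Pure Euler Diagrams in Intuitionistic Logic}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
We ask which diagrams must be added to Linker's pure Euler diagrams so that conjunction and erasure of contours yield all of intuitionistic propositional logic. We prove that a set of diagrams, unitary or compound, suffices if, and only if, it is contained in none of three explicit classes. For every finite set, deciding whether a positive literal follows from its instances and pure Euler diagrams is PSPACE-complete if the set suffices, and coNP-complete otherwise. Over the pure Euler diagrams, sets of unitary diagrams have exactly six degrees of expressiveness, which can be read off their zones. Finally, validity of sequents of unitary diagrams is PSPACE-complete even if no diagram has more than two contours.
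\end{abstract}

\section{Introduction}
\label{sec:intro}

Linker~\cite{Linker2020} gave Euler-Venn diagrams an intuitionistic meaning in which missing zones and shaded zones play different roles. His unitary diagrams express only a small part of intuitionistic logic, and the rest is reached by joining them with sentential connectives. Diagrammatic reasoning has two operations of its own, however: several diagrams can be asserted together, and an auxiliary contour can be erased. It is natural to ask how far these operations go. Classically the question is empty, since every Boolean function is a single Euler diagram.

Consider the three pictures of an inclusion in Fig.~\ref{fig:inclusion}, where $\dec{c}$ abbreviates $c\lor\lnot c$. The first is a pure Euler diagram. The other two differ only in their shading, and both denote nested implications. Yet they behave very differently. Pure Euler diagrams and copies of $G$ define every intuitionistic formula. Pure Euler diagrams and copies of $T$ do not even define $\lnot\lnot a$, and reasoning with them is no harder than classical reasoning.

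\begin{figure}
\centering
\begin{tikzpicture}[scale=.7]
\fill[black!20] (4.2,-1) rectangle (6.8,1);
\fill[black!20] (11.5,-.15) circle (.42);
\foreach \x/\sty in {0/densely dotted,5.5/solid,11.5/solid}{
  \draw (\x-1.3,-1) rectangle (\x+1.3,1);
  \draw[thick,\sty] (\x,0) circle (.82);
  \draw[thick,\sty] (\x,-.15) circle (.42);
  \node at (\x,-.15) {$a$};
  \node at (\x+.98,.68) {$b$};
}
\node at (0,-1.5) {\small $a\to b$};
\node at (5.5,-1.5) {\small $T=(a\to b)\to \dec{a}\land\dec{b}$};
\node at (11.9,-1.5) {\small $G=(a\to b)\to a\land b$};
\end{tikzpicture}
\caption{Three diagrams with the same visible zones}
\label{fig:inclusion}
\end{figure}

In this paper, we explain this difference for arbitrary sets of diagrams. Since compound diagrams are allowed, this means arbitrary sets of intuitionistic formulas. Call a set \emph{complete} if its instances and the pure Euler diagrams define every diagram by conjunction and erasure. A finite Kripke model can be cut down to its root, to its root and one leaf, or to its root and all leaves. We show that a set is complete unless one of these three operations preserves all of its members (Theorem~\ref{thm:criterion}). The same criterion decides whether deriving a positive literal from pure Euler diagrams and instances of a finite set is PSPACE-complete or coNP-complete (Theorem~\ref{thm:dichotomy}). For unitary diagrams, the criterion becomes a test on at most three zones at a time, and we determine all six degrees of expressiveness over the pure Euler diagrams (Theorem~\ref{thm:six}). We also show that unitary diagrams with two contours, whose classical logic is 2-SAT, already have a PSPACE-complete intuitionistic logic (Theorem~\ref{thm:two}).

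\paragraph{Related Work.}
Rules for combining diagrams and erasing contours are standard in classical systems~\cite{Shin1994,Howse2005}. The form of our results follows Post's completeness criterion~\cite{Post1941} and Schaefer's dichotomy~\cite{Schaefer1978}, which treats Boolean relations under conjunction and existential quantification. For intuitionistic logic, Ratsa~\cite{Ratsa1971} gave a completeness criterion for closure under \emph{composition}; see~\cite[Sect.~5.2]{Fragments2026} for a recent account. Kuznetsov's parametric expressibility allows auxiliary variables whose values are given by formulas, and criteria for it are known for some finite Heyting algebras~\cite{Cebotari2006}. Both closure operators differ from ours.

Pure Euler diagrams are conjunctions of what Claessen and Ros\'en call flat clauses. Their normal form~\cite{Claessen2015}, like the earlier one of Mints~\cite{Mints1992}, reduces intuitionistic logic to flat clauses and instances of $(a\to b)\to c$. In our terms, this exhibits one complete set, and Lemma~\ref{lem:all} is a variant of it. Statman~\cite{Statman1979} proved that the full logic is PSPACE-complete. Mints~\cite{Mints1992} and Schubert et al.~\cite{Schubert2024} determined the complexity of particular shapes of formulas. We know of no earlier classification that covers all extensions of the flat clauses.

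Erasure is Pitts' existential quantifier~\cite{Pitts1992}, whose description by bisimulations is due to Ghilardi and Zawadowski~\cite{Ghilardi1995} and Visser~\cite{Visser1996}. Describing a finite model with fresh variables goes back to Jankov and de Jongh (see~\cite{Bezhanishvili2006}). Preservation under \emph{all} submodels was characterised by Visser et al.~\cite{NNIL1995}; our three classes weaken this property.

\paragraph{Structure of the paper.}
Section~\ref{sec:logic} collects facts about Kripke models, and Sect.~\ref{sec:diagrams} introduces diagrams and erasure. We prove the completeness criterion in Sect.~\ref{sec:complete} and classify sets of unitary diagrams in Sect.~\ref{sec:unitary}. Section~\ref{sec:complexity} contains the complexity results, and Sect.~\ref{sec:conc} discusses what remains open.

\section{Intuitionistic Logic}
\label{sec:logic}

We work with finite Kripke models throughout.

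\begin{definition}[Model]
A \emph{model} $M$ is a finite poset of \emph{worlds} with a least element, the \emph{root}, together with a monotone map $\col$ that gives each world a finite set of variables, its \emph{colour}. A world $v$ \emph{sees} $w$ if $v\le w$. The worlds seen by $v$ form the \emph{cone} $\up v$, and the maximal worlds are the \emph{leaves}. If $A$ is a set of worlds containing the root, then $M|A$ is the model with the induced order and colours.
\end{definition}

Forcing is defined as usual, and $M\models\varphi$ means that the root, and hence every world, forces $\varphi$. A world forces $\lnot\varphi$ if no leaf above it forces $\varphi$, and it forces $\lnot\lnot\varphi$ if all of them do. It forces $\dec{c}$ if $c$ has the same value throughout its cone, and we then say that it \emph{decides} $c$. By the finite model property~\cite{Chagrov1997}, a sequent $\Gamma\Rightarrow\Delta$ is valid in all Heyting algebras if, and only if, every model of $\Gamma$ satisfies some member of $\Delta$.

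\begin{definition}[Cover]
A map $f$ between posets is a \emph{p-morphism} if $f(\up v)=\up f(v)$ for all $v$. For a set $X$ of variables, a model $M'$ is an \emph{$X$-cover} of $M$ if there is a surjective p-morphism $f\colon M'\to M$ with $\col(v)\cap X=\col(f(v))\cap X$ for all $v$.
\end{definition}

Such a map sends the root to the root, and the set of leaves onto the set of leaves. The following facts are standard~\cite{Chagrov1997}. The formula in the third is a de Jongh formula~\cite[Chap.~3]{Bezhanishvili2006}.

\begin{lemma}[Properties of Covers]
\label{lem:covers}
Let $M$ be a model and $X$ a finite set of variables.
\begin{enumerate}
\item In an $X$-cover of $M$, the worlds $v$ and $f(v)$ force the same formulas over $X$.
\item $M$ has an $X$-cover that is a tree.
\item There is a formula $\delta_M$ over $X$ such that a model refutes $\delta_M$ if, and only if, one of its cones has a common $X$-cover with $M$.
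\end{enumerate}
\end{lemma}

Most of our covers come from bisimulations that ignore colours.

\begin{definition}[Link]
A \emph{link} from $M$ to $K$ is a relation $R\subseteq M\times K$ that relates the root of $M$ to some world, and such that for all $(v,k)\in R$:
\begin{description}
\item[(forth)] if $v<v'$, then $(v',k')\in R$ for some $k'\ge k$;
\item[(back)] if $k<k'$, then $(v',k')\in R$ for some $v'\ge v$.
\end{description}
\end{definition}

\section{Euler-Venn Diagrams}
\label{sec:diagrams}

We recall the diagrams of~\cite{Linker2020}. Contours are variables. We identify a \emph{zone} over a finite set $L$ of contours with the set $z\subseteq L$ of contours that contain it.

\begin{definition}[Diagrams]
A \emph{pure Euler diagram} $(L,Z)$ has a set $Z$ of \emph{visible} zones; the other zones are \emph{missing}. An \emph{Euler-Venn diagram} $(L,Z,S)$ also has a set $S\subseteq Z$ of \emph{shaded} zones; we call the zones in $Z\setminus S$ \emph{plain}. Let
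\[
\varepsilon_Z=\bigwedge_{m\notin Z}\Big(\bigwedge_{c\in m}c\to\bigvee_{c\in L\setminus m}c\Big),
\qquad
\chi_z=\bigwedge_{c\in z}c\land\bigwedge_{c\in L\setminus z}\lnot c .
\]
Then $(L,Z)$ denotes $\varepsilon_Z$, and $(L,Z,S)$ denotes $\varepsilon_Z\to\bigvee_{s\in S}\chi_s$. These diagrams are \emph{unitary}. \emph{Compound} diagrams are built from them with $\land$, $\lor$ and $\to$.
\end{definition}

We regard Venn diagrams as Euler-Venn diagrams without missing zones. They include $\bot$ and the literals $c$ and $\lnot c$. Hence every formula is a diagram, and we identify a diagram with the formula it denotes. When we speak of the colour of a world in connection with a unitary diagram, we mean its restriction to $L$. A world is \emph{settled} if it decides all contours in $L$.

\begin{lemma}[Semantics of Unitary Diagrams]
\label{lem:sem}
A model satisfies a pure Euler diagram if, and only if, no world has a missing colour. It satisfies an Euler-Venn diagram if, and only if,
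\begin{description}
\item[(E1)] no leaf has a plain colour, and
\item[(E2)] every unsettled world sees a world with a missing colour.
\end{description}
\end{lemma}
\begin{proof}
The conjunct of $\varepsilon_Z$ for $m$ fails at $v$ exactly if $v$ sees a world of colour $m$. Further, $v$ forces $\chi_s$ exactly if it is settled and has colour $s$. So an Euler-Venn diagram says that every world that sees no missing colour is settled and has a shaded colour. A settled world has the colour of the leaves above it, so this amounts to (E1) and (E2). \qed
\end{proof}

Thus a pure Euler diagram can impose any requirement on the colours of individual worlds. We call such requirements \emph{local conditions}. Besides $T(a,b)$ and $G(a,b)$ from Fig.~\ref{fig:inclusion}, we need the Euler-Venn diagrams
\begin{align*}
N(a)&=\lnot\lnot a &&\text{with } Z=\{\emptyset\},\ S=\emptyset,\\
H(a,c)&=\lnot a\to\dec{c} &&\text{with } Z=S=\{\emptyset,\{c\}\}.
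\end{align*}

\paragraph{Erasure.}
Erasing contours should retain exactly the information about the remaining ones.

\begin{definition}[Definability]
Let $D$ be a diagram and $X$ its set of contours. A finite set $\Gamma$ of diagrams \emph{defines} $D$ if, for every diagram $E$ over $X$, the sequent $\Gamma\Rightarrow E$ is valid exactly when $D\Rightarrow E$ is. The contours of $\Gamma$ outside $X$ are \emph{hidden}.
\end{definition}

By Pitts' theorem~\cite{Pitts1992}, any contours can be erased from any $\Gamma$ in this sense. The next lemma is the familiar semantic reading of his quantifier.

\begin{lemma}
\label{lem:define}
Let $D$ have the set of contours $X$. Then $\Gamma$ defines $D$ if, and only if, $\Gamma\Rightarrow D$ is valid and every model of $D$ has an $X$-cover satisfying $\Gamma$.
\end{lemma}
\begin{proof}
The two conditions suffice by Lemma~\ref{lem:covers}(1). Conversely, let $\Gamma$ define $D$. Taking $E=D$ shows that $\Gamma\Rightarrow D$ is valid. Let $M\models D$. Since $M$ refutes $\delta_M$, so does some model of $\Gamma$. One of its cones, again a model of $\Gamma$, has a common $X$-cover with $M$. We give the hidden contours in this cover the values they have in the cone. \qed
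\end{proof}

\begin{definition}[Complete Set]
An \emph{instance} of a diagram arises by renaming its contours injectively. For a set $\DD$ of diagrams, $\gen{\DD}$ is the set of all diagrams defined by finite sets of pure Euler diagrams and instances of members of $\DD$. We call $\DD$ \emph{closed} if $\gen{\DD}=\DD$, and \emph{complete} if $\gen{\DD}$ contains every diagram.
\end{definition}

\begin{lemma}[Replacement]
\label{lem:replace}
Let $\Gamma_1$ define $D$, and suppose that its hidden contours occur neither in $\Gamma$ nor in $\Delta$. Then $D,\Gamma\Rightarrow\Delta$ is valid if, and only if, $\Gamma_1,\Gamma\Rightarrow\Delta$ is valid. Consequently, $\gen{\DD}$ is closed.
\end{lemma}
\begin{proof}
A countermodel of the second sequent is one of the first. Given a countermodel of the first, take a cover satisfying $\Gamma_1$, and let every world inherit all non-hidden variables from its image. This is a countermodel of the second. Hence, in any definition, members of $\gen{\DD}$ can be replaced by their own definitions. \qed
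\end{proof}

\begin{remark}
\label{rem:local}
Every pure Euler diagram is defined by pure Euler diagrams with at most three contours: in each conjunct of $\varepsilon_Z$, name the partial conjunctions and disjunctions by hidden contours.

Local conditions can also require that all worlds of certain colours \emph{decide} a contour $c$. For a hidden contour $\bar c$, we require that no world has both $c$ and $\bar c$, and that the worlds in question have one of them. If they do decide $c$, these conditions are met by making $\bar c$ true where $\lnot c$ is forced.
\end{remark}

\section{Complete Sets of Diagrams}
\label{sec:complete}

We begin with three obstacles to completeness. From now on, $r$ denotes the root of the model $K$.

\begin{definition}[Point, Chain, Fork]
A diagram $D$ belongs to
\begin{itemize}
\item $\Pt$ if $K\models D$ implies $K|\{r\}\models D$;
\item $\Ch$ if $K\models D$ implies $K|\{r,\ell\}\models D$ for every leaf $\ell$ of $K$;
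\item $\Fk$ if $K\models D$ implies $K|A\models D$, where $A$ consists of $r$ and all leaves of $K$.
\end{itemize}
\end{definition}

\begin{lemma}
\label{lem:closed}
The classes $\Pt$, $\Ch$ and $\Fk$ are closed and decidable.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:sem}, each class contains all pure Euler diagrams. Suppose that a finite subset $\Gamma$ of one class defines $D$, and let $K\models D$. Take a cover $f\colon K'\to K$ with $K'\models\Gamma$, and cut down both models in the way the class prescribes. For $\Ch$, keep a leaf of $K'$ that is mapped to the given leaf of $K$. What remains of $K'$ satisfies $\Gamma$, and hence $D$. Since $f$ maps root to root and leaves onto leaves, it is a cover of what remains of $K$. So the latter satisfies $D$ as well.

For decidability, restrict colours to the contours $X$ of $D$. The truth of $D$ in the three kinds of submodels depends only on the colour $z$ of the root and the set $Y$ of colours of leaves. A pair $(z,Y)$ arises from a model of $D$ if, and only if, the sequent
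\[
D,\ z,\ \{\lnot\chi_s\mid s\notin Y\}\ \Rightarrow\ X\setminus z,\ \{\lnot\chi_s\mid s\in Y\}
\]
is invalid. There are finitely many pairs to test. \qed
\end{proof}

For an Euler-Venn diagram, membership can be seen in the picture. We use the following \emph{patterns}, in which all inclusions are strict.
\begin{description}
\item[(P)] There are a plain zone $z$ and a missing zone $m$ with $z\subset m$.
\item[(C)] There are a visible $z$, a missing $m$ and a shaded $s$ with $z\subset m$ and $z\subset s$.
\item[(F)] There are a visible $z$, a missing $m$ and a shaded $s$ with $z\subset m\subset s$.
\end{description}
By convention, pure Euler diagrams have none of the patterns.

\begin{lemma}[Patterns]
\label{lem:patterns}
A unitary diagram lies outside $\Pt$, $\Ch$ or $\Fk$ if, and only if, it has the pattern (P), (C) or (F), respectively.
\end{lemma}
\begin{proof}
Let $d$ be an Euler-Venn diagram. Given (P), the chain coloured $z<m$ satisfies $d$, but its root alone violates (E1). Given (C), the model with root $z$ and two leaves $m,s$ satisfies $d$. Given (F), the chain $z<m<s$ does. In both cases the submodel $z<s$ violates (E2).

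Conversely, let $K\models d$, and let $z$ be the colour of $r$. If $K|\{r\}$ refutes $d$, then $z$ is plain. By (E1), $r$ is unsettled in $K$, so it sees a missing colour, and (P) holds. The other two kinds of submodels inherit (E1). If one of them refutes $d$, its root is therefore unsettled and all its colours are visible. In particular, its leaves are shaded, and in $K$ the root sees a world $w$ of a missing colour $m\supset z$. For $K|\{r,\ell\}$, the colour of $\ell$ completes the pattern (C). If all leaves are kept, the colour of a leaf above $w$ completes (F). \qed
\end{proof}

\paragraph{Labelling by a Model.}
We now show that there are no further obstacles. About a diagram $D$ outside one of the classes, we know only that it holds in some model $K$ and fails in a certain submodel. The idea is to confine the hidden contours to the colours of $K$. Then $D$ demands the existence of a world whose label lies outside that submodel.

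Let $K\models D$, with the contours of $D$ renamed to be fresh, and with colours restricted to them. For each $k\in K$, add a fresh contour $p_k$ that is true exactly on $\up k$. The resulting colours are distinct, and inclusion orders them in the same way as $K$. Let $\Lab(K,D)$ consist of $D$ and the pure Euler diagram that has these colours as its visible zones. In a model of $\Lab(K,D)$, the colour of a world $v$ thus determines a \emph{label} $\lambda(v)\in K$, and $\lambda$ is monotone. Local conditions may refer to labels.

\begin{lemma}[Labelling]
\label{lem:label}
Let $K\models D$, and let $X$ be a set of contours that do not occur in $\Lab(K,D)$.
\begin{enumerate}
\item If, in a model of $\Lab(K,D)$, the map $\lambda$ restricts to a p-morphism from a cone onto $K|A$, then $K|A\models D$.
\item If $R$ is a link from $M$ to $K$, then $M$ has an $X$-cover satisfying $\Lab(K,D)$. Its worlds are pairs $(v,k)\in R$, such a pair lies over $v$ and has label $k$, and $\lambda$ is a p-morphism to $K$.
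\end{enumerate}
\end{lemma}
\begin{proof}
In (1), the cone satisfies $D$ and covers $K|A$ with respect to the contours of $D$. For (2), order $R$ componentwise, and take the cone of a pair whose first component is the root of $M$. By (forth) and (back), both projections are p-morphisms. The first is onto $M$, and the second is onto a cone of $K$, which satisfies $\Lab(K,D)$. Take the values of $X$ from the first component and all other values from the second. \qed
\end{proof}

We apply this construction three times, each time using the result of the previous step. Each proof checks the two conditions of Lemma~\ref{lem:define}. In each, $K$ has a proper submodel, so $r$ is not a leaf. The relation $R$ always consists of all pairs $(v,k)$ such that the colour of $v$ and the label $k$ meet the stated local conditions.

\begin{lemma}
\label{lem:step1}
If $D\notin\Pt$, then $N\in\gen{D}$.
\end{lemma}
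\begin{proof}
Choose $K\models D$ with $K|\{r\}\not\models D$. Let $\Gamma$ consist of $\Lab(K,D)$ and the local condition that $a$ is true exactly at the worlds with a label other than $r$. By Lemma~\ref{lem:label}(1), no leaf of a model of $\Gamma$ is labelled $r$. So $\Gamma\Rightarrow\lnot\lnot a$ is valid.

Let $M\models\lnot\lnot a$. Every world of $M$ occurs in $R$. For (forth), keep the label $r$ if $a$ is false at $v'$, and otherwise take a leaf above $k$. For (back), take a leaf above $v$; it forces $a$. So $R$ is a link, and the cover of Lemma~\ref{lem:label}(2) satisfies $\Gamma$. \qed
\end{proof}

Let $B(a,b)=\lnot\lnot b\land(\lnot a\to b)$. It says that all leaves force $b$, and that every world where $b$ is false sees a leaf forcing $a$.

\begin{lemma}
\label{lem:step2}
If $D\notin\Ch$, then $B\in\gen{D,N}$.
\end{lemma}
\begin{proof}
Choose $K\models D$ and a leaf $\ell$ with $K|\{r,\ell\}\not\models D$. Let $\Gamma$ consist of $\Lab(K,D)$, $N(b)$ and the local conditions
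\begin{itemize}
\item $b$ is true exactly at the worlds with a label other than $r$;
\item $a$ is true at all worlds with a label outside $\{r,\ell\}$.
\end{itemize}
Suppose that a world $v$ in a model of $\Gamma$ forces $\lnot a$ but not $b$. Then $\lambda(v)=r$, and all labels in $\up v$ belong to $\{r,\ell\}$. By $N(b)$, all leaves above $v$ are labelled $\ell$. So $\lambda$ is a p-morphism from $\up v$ onto $K|\{r,\ell\}$, contrary to Lemma~\ref{lem:label}(1). Hence $\Gamma\Rightarrow B$ is valid.

Let $M\models B$. Every world of $M$ is related by $R$ to $r$ or to $\ell$. For (forth), keep $k$, unless $k=r$ and $v'$ forces $b$; in that case take $\ell$. For (back), if $k=r$, then $b$ is false at $v$, and we take a leaf above $v$ that forces $a\land b$. If $k\ne r$, then also $k\ne\ell$, because $k<k'$. So $v$ forces $a\land b$, and we keep $v$. The resulting cover satisfies $\Gamma$, since it inherits $N(b)$ from $M$. \qed
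\end{proof}

\begin{lemma}
\label{lem:step3}
If $D\notin\Fk$, then $G\in\gen{D,B}$.
\end{lemma}
\begin{proof}
Choose $K\models D$ with $K|A\not\models D$, where $A$ consists of $r$ and all leaves. Let $\Gamma$ consist of $\Lab(K,D)$, the diagrams $B(p_\ell,a)$ for all leaves $\ell$ of $K$, and the local conditions
\begin{itemize}
\item $a$ is true exactly at the worlds with a label other than $r$;
\item every world where $b$ is true is labelled by a leaf.
\end{itemize}
Let $v$ force $a\to b$ in a model of $\Gamma$, and suppose that $a$ is false at $v$. Then $\lambda(v)=r$. Every world above $v$ with another label forces $a$, hence $b$, and is thus labelled by a leaf. By the diagrams $B(p_\ell,a)$, every world labelled $r$ sees each leaf of $K$ as a label. So $\lambda$ is a p-morphism from $\up v$ onto $K|A$, contrary to Lemma~\ref{lem:label}(1). Therefore $v$ forces $a$ and $b$, and $\Gamma\Rightarrow G$ is valid.

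Let $M\models G$. Since $G$ implies $b\to a$, the worlds where $a$ is false are related by $R$ to $r$. The others are related to all leaves of $K$. This gives (forth) as in Lemma~\ref{lem:step1}. For (back), if $k=r$, then $a$ is false at $v$. By $G$, the world $v$ does not force $a\to b$, so it sees a world where $a$ is true and $b$ is false. That world is related to every $k'\neq r$. If $k\neq r$, then $v$ itself is such a world, since $k$ is not a leaf. In the resulting cover, $\lambda$ is a p-morphism. So no leaf is labelled $r$, and every world labelled $r$ sees all labels. Hence the diagrams $B(p_\ell,a)$ hold as well. \qed
\end{proof}

The last step is the usual naming of subformulas~\cite{Mints1992,Claessen2015}.

\begin{lemma}
\label{lem:all}
Every formula $\varphi$ is defined by a set of instances of $G$ and pure Euler diagrams with at most three contours. This set can be computed in polynomial time.
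\end{lemma}
\begin{proof}
For each subformula $\psi$ take a contour $p_\psi$, which is $\psi$ itself if $\psi$ is a variable and is hidden otherwise. Impose the clauses $p_\varphi$ and $\lnot p_\bot$, and the local conditions $p_{\alpha\land\beta}\leftrightarrow p_\alpha\land p_\beta$ and $p_{\alpha\lor\beta}\leftrightarrow p_\alpha\lor p_\beta$. For $\psi=\alpha\to\beta$, take another hidden contour $q_\psi$ and impose
\[
p_\psi\land p_\alpha\to p_\beta,\qquad p_\beta\to p_\psi,\qquad q_\psi\to p_\alpha\lor p_\psi,\qquad G(q_\psi,p_\psi).
\]
A world forcing $p_\alpha\to p_\beta$ then forces $q_\psi\to p_\psi$, and hence $p_\psi$. The first clause gives the converse. By induction, $p_\psi\leftrightarrow\psi$ holds in every model of these diagrams, and so does $\varphi$. Conversely, in a model of $\varphi$ we interpret $p_\psi$ as $\psi$ and $q_\psi$ as $\alpha\lor\psi$. Then $G(q_\psi,p_\psi)$ holds, because $(\alpha\lor\psi)\to\psi$ is equivalent to $\psi$. The other conditions are immediate. \qed
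\end{proof}

\begin{theorem}[Completeness Criterion]
\label{thm:criterion}
A set of diagrams is complete if, and only if, it is contained in none of $\Pt$, $\Ch$ and $\Fk$. These are exactly the maximal proper closed sets. Completeness of a finite set is decidable.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:patterns},
\[
T\in\Pt\setminus(\Ch\cup\Fk),\quad N\in(\Ch\cap\Fk)\setminus\Pt,\quad H\in\Fk\setminus\Ch .
\]
The formula $(a\to b)\to(\lnot c\lor\lnot\lnot c)$ holds in all chains, so it lies in $\Ch$. It also holds in the model with root $\emptyset$, followed by a world $\{a\}$, followed by two leaves $\{a,b\}$ and $\{a,b,c\}$. It fails once the world $\{a\}$ is removed, so it is not in $\Fk$. Thus the three classes are proper and pairwise incomparable.

By Lemma~\ref{lem:closed}, no subset of one of them is complete. If $\DD$ is contained in none of them, then Lemmas~\ref{lem:step1} to~\ref{lem:all}, together with Lemma~\ref{lem:replace}, show in turn that $\gen{\DD}$ contains $N$, $B$, $G$ and every diagram. Maximality follows, and decidability is part of Lemma~\ref{lem:closed}. \qed
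\end{proof}

\section{Unitary Diagrams}
\label{sec:unitary}

Since (F) implies (C), a set of unitary diagrams is complete exactly if both (P) and (F) occur in it, possibly in different diagrams. In Fig.~\ref{fig:inclusion}, the diagram $G$ has both patterns, while $T$ lacks (P). We now show that the patterns determine the expressiveness of incomplete sets too. To the patterns (P), (C) and (F) we assign the \emph{generators} $N$, $H$ and
\[
Q(a,b,c)=(a\to b)\to\dec{c},
\]
respectively. We freely require worlds to decide contours, as in Remark~\ref{rem:local}.

\begin{lemma}
\label{lem:lower}
If an Euler-Venn diagram $d$ has a pattern, then $\gen{d}$ contains the generator of that pattern.
\end{lemma}
\begin{proof}
For (P), apply Lemmas~\ref{lem:patterns} and~\ref{lem:step1}.

For (C), let $K$ have a root $r$ of colour $z$ and two leaves $m$ and $s$, named after their colours. Add the following conditions to $\Lab(K,d)$: worlds labelled $r$ do not force $c$, all other worlds decide $c$, and worlds labelled $m$ force $a$. A world that does not decide $c$ then has label $r$ and sees a different label. By (E2) it sees the label $m$, so it does not force $\lnot a$. Thus $H$ holds. Conversely, let $M\models H$. Relate $v$ to $r$ if it does not decide $c$, to $s$ if it does, and also to $m$ if it decides $c$ and forces $a$. For (forth), keep the label or pass from $r$ to $s$. For (back), a world that does not decide $c$ sees a leaf forcing $a$, which is related to both $m$ and $s$. Lemma~\ref{lem:label}(2) gives the required cover.

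For (F), let $K$ be the chain $r<m<s$, where $r$ has colour $z$. Add the following conditions to $\Lab(K,d)$: worlds labelled $r$ do not force $c$, worlds labelled $m$ force $a$ but not $b$, and worlds labelled $s$ decide $c$. A world forcing $a\to b$ does not see the label $m$. By (E2), its cone is labelled $r$ throughout or $s$ throughout, and in both cases it decides $c$. Thus $Q$ holds. Conversely, let $M\models Q$. Relate $v$ to $r$ if it does not decide $c$, to $s$ if it does, and also to $m$ if it forces $a$ but not $b$. For (forth), keep the label if possible and otherwise pass to $s$; here we use that worlds forcing $b$ decide $c$. For (back), the label $s$ is reached at any leaf, and $m$ is reached from $r$ by $Q$. Again Lemma~\ref{lem:label}(2) applies. \qed
\end{proof}

For the converse, we first record what the absence of a pattern means.

\begin{lemma}
\label{lem:absent}
Let $M$ be a model of the Euler-Venn diagram $d$.
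\begin{enumerate}
\item If $d$ lacks (P), then no world has a plain colour.
\item If $d$ lacks (F), and a world of visible colour sees a world $w$ of missing colour, then all leaves above $w$ have missing colours.
\end{enumerate}
\end{lemma}
\begin{proof}
A world of plain colour is unsettled by (E1) and sees a missing colour by (E2), which gives (P). In (2), a plain leaf is excluded by (E1), and a shaded one would give (F). \qed
\end{proof}

\begin{lemma}
\label{lem:upper}
Every Euler-Venn diagram $d=(L,Z,S)$ is defined by pure Euler diagrams and instances of the generators of its patterns.
\end{lemma}
\begin{proof}
We give conditions that imply (E1) and (E2), and show how to satisfy them in a model of $d$ by choosing values for the hidden contours. By Lemma~\ref{lem:covers}(2), we may assume that this model is a tree.

Consider (E1). If $d$ lacks (P), we forbid plain colours by a local condition, as Lemma~\ref{lem:absent}(1) permits. Otherwise we impose $N(t)$ for a hidden contour $t$, and forbid plain colours where $t$ is true. In a model of $d$, let $t$ be true at the leaves only.

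For (E2), there are three cases. If $d$ lacks (C), we require a world to be settled whenever its colour is contained in no missing zone. This follows from (E2). Conversely, assume this condition and (E1), and let $v$ be unsettled with visible colour $z$. Then $z$ is contained in a missing zone, and $v$ sees a leaf of a colour strictly containing $z$. That colour is not plain by (E1), and not shaded since $d$ lacks (C). So it is missing.

If $d$ has (F), we take hidden contours $a$ and $b$ and impose $Q(a,b,c)$ for all $c\in L$. We also require that worlds with $a$ but without $b$ have missing colours. This implies (E2). In a model of $d$, let $b$ be true at the worlds that see no missing colour. Let $a$ be true at these worlds, and at the worlds that are maximal among those of missing colour. Both assignments are monotone. Every unsettled world sees one of these maximal worlds, so it does not force $a\to b$. Hence all conditions hold.

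Finally, let $d$ have (C) but not (F). We take hidden contours $a$, $e$, and $c'$ for each $c\in L$. We impose all $H(a,c')$ and the conditions
\begin{itemize}
\item worlds forcing $a$ have missing colours;
\item $c'$ is true exactly where both $c$ and $e$ are;
\item worlds of visible colour that do not force $e$ are settled.
\end{itemize}
An unsettled world of visible colour then forces $e$, and fails to decide some $c'$. So it sees a world forcing $a$, and (E2) follows. In a tree model of $d$, call a world \emph{active} if it is unsettled and has a visible colour. Let $e$ be true on the cones of active worlds, let $a$ be true at the leaves of missing colour, and define $c'$ as required. Only $H(a,c')$ needs checking. If $v$ does not decide $c'$, it sees a world forcing $e$. As the model is a tree, $v$ is comparable with an active world $u$. If $v\le u$, then $u$ sees a missing colour by (E2). If $u\le v$, then $v$ forces $e$ and does not decide $c$, so $v$ sees a missing colour. In both cases, some world of missing colour lies above both $u$ and $v$. By Lemma~\ref{lem:absent}(2), $v$ sees a leaf forcing $a$. \qed
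\end{proof}

\begin{theorem}[Six Classes]
\label{thm:six}
If $\DD$ is a set of unitary diagrams, then $\gen{\DD}$ is determined by the patterns occurring in $\DD$, as shown in Table~\ref{tab:six}. The six classes are distinct.
\end{theorem}
\begin{proof}
By Lemmas~\ref{lem:replace}, \ref{lem:lower} and~\ref{lem:upper}, $\gen{\DD}$ is generated by the generators of the patterns in $\DD$. The sets in the table realise the six possible combinations. By Lemmas~\ref{lem:closed} and~\ref{lem:patterns}, any two of the classes are distinguished by inclusion in $\Pt$, $\Ch$ or $\Fk$. \qed
\end{proof}

\begin{table}
\centering
\caption{The classes generated by unitary diagrams}
\label{tab:six}
\setlength{\tabcolsep}{8pt}
\begin{tabular}{l|ccc}
 & no (C) & (C), but no (F) & (F)\\
\hline
no (P) & $\gen{\emptyset}$ & $\gen{H}$ & $\gen{T}$\\
(P) & $\gen{N}$ & $\gen{N,H}$ & $\gen{N,T}=$ all diagrams
\end{tabular}
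\end{table}

\section{Complexity}
\label{sec:complexity}

We write a unitary diagram by listing its contours, its missing zones and its shaded zones. The formula it denotes then has polynomial size. Since intuitionistic validity is PSPACE-complete~\cite{Statman1979}, all problems in this section lie in PSPACE.

\begin{definition}[Entailment Problem]
For a finite set $\DD$ of diagrams, $\Ent(\DD)$ is the following problem. Given a finite set $\Gamma$ of pure Euler diagrams and instances of members of $\DD$, and a positive literal $g$, is $\Gamma\Rightarrow g$ valid?
\end{definition}

\begin{theorem}[Dichotomy]
\label{thm:dichotomy}
Let $\DD$ be a finite set of diagrams, unitary or compound. If $\DD$ is contained in $\Pt$, $\Ch$ or $\Fk$, then $\Ent(\DD)$ is coNP-complete. Otherwise it is PSPACE-complete. Both lower bounds hold if the pure Euler diagrams in the input have at most three contours.
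\end{theorem}
\begin{proof}
A clause with three literals is a pure Euler diagram with one missing zone. A set of such diagrams entails a fresh $g$ exactly if it is classically unsatisfiable. So $\Ent(\DD)$ is always coNP-hard.

If $\DD$ is contained in $\Pt$ or $\Ch$, every countermodel of $\Gamma\Rightarrow g$ can be cut down to at most two worlds. If $\DD\subseteq\Fk$, it can be cut down to its root and leaves. In such a model, the truth of a diagram depends only on the colour of the root and the set of colours of leaves, restricted to the contours of the diagram. Keep one arbitrary leaf and, for each instance of a member of $\DD$ in $\Gamma$, one leaf of each restricted colour that occurs at a leaf. Pure Euler diagrams remain true in any submodel. We obtain a countermodel with $O(|\Gamma|+1)$ worlds, which can be guessed and checked in polynomial time.

Otherwise $G\in\gen{\DD}$ by Theorem~\ref{thm:criterion}. Fix a definition of $G$, using Remark~\ref{rem:local} to limit its pure Euler diagrams to three contours. A formula $\varphi$ is valid if, and only if, $(\varphi\to g)\Rightarrow g$ is valid for a fresh $g$; for the converse direction, substitute $\varphi$ for $g$. Replace $\varphi\to g$ by its definition from Lemma~\ref{lem:all}, and each instance of $G$ by a copy of the fixed definition with fresh hidden contours. By Lemma~\ref{lem:replace}, this is a polynomial reduction of intuitionistic validity to $\Ent(\DD)$. \qed
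\end{proof}

For unitary diagrams, the restriction on the succedent can be lifted.

\begin{corollary}
\label{cor:unitary}
Let $\DD$ be a finite set of unitary diagrams. Consider the sequents whose antecedent consists of pure Euler diagrams and instances of members of $\DD$, and whose succedent consists of arbitrary unitary diagrams. Their validity problem is PSPACE-complete if both (P) and (F) occur in $\DD$, and coNP-complete otherwise.
\end{corollary}
\begin{proof}
Only membership in coNP remains to be shown. Let $M$ be a countermodel. By Lemma~\ref{lem:sem}, each diagram of the succedent fails because of at most two worlds. For a pure Euler diagram, this is a world of missing colour. For an Euler-Venn diagram, it is a leaf of plain colour, or a pair $v<w$ of different colours where $v$ sees no missing colour. Let $A$ consist of these worlds and the root.

If (F) does not occur, add a leaf of $M$ above each $v\in A$. For each Euler-Venn premiss, also add a leaf of missing colour above $v$, if there is one. The resulting submodel inherits (E1), and it satisfies (E2) by Lemma~\ref{lem:absent}(2).

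If (P) does not occur, start from $M|A$. For each $v\in A$ and each Euler-Venn premiss for which $v$ is unsettled in $M$, choose a world of missing colour that $v$ sees in $M$. Put a new leaf with the same full colour directly above $v$. Then (E2) holds by construction, and (E1) holds by Lemma~\ref{lem:absent}(1).

In both cases, the worlds of $A$ see only colours that they saw in $M$, and those that were leaves remain leaves. So the pure Euler premisses still hold, and all diagrams of the succedent still fail. The new countermodel has polynomial size. \qed
\end{proof}

\paragraph{Two Contours.}
So far, pure Euler diagrams with three contours were always available. Without them, diagrams with two contours look harmless, since classically they are conjunctions of binary clauses. We need three kinds of them besides $N$ and $T$. The formula $a\to b$ is a pure Euler diagram. The formula $a\to\dec{b}$ is the Euler-Venn diagram with $Z=S=\{\{a\},\{a,b\}\}$. Finally, $\lnot\lnot\psi$ is the Euler-Venn diagram without shading whose visible zones are those that falsify $\psi$ classically.

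\begin{theorem}[Two Contours]
\label{thm:two}
Validity of sequents $\Gamma\Rightarrow g$, where $g$ is a positive literal and $\Gamma$ consists of unitary diagrams with at most two contours each, is PSPACE-complete.
\end{theorem}
\begin{proof}
Like Statman~\cite{Statman1979}, we reduce from quantified Boolean formulas. Let $\Phi=\forall x_1\exists y_1\dots\forall x_n\exists y_n\,\Psi$, where $n\geq1$ and $\Psi$ is a conjunction of non-empty clauses. Take fresh contours $q_1,\dots,q_{n+1}$, and let $\Gamma$ consist of the following diagrams.
\begin{enumerate}
\item $\lnot\lnot q_{n+1}$, and $q_i\to\dec{x_i}$ and $q_i\to\dec{y_i}$ for $1\le i\le n$.
\item For $1\le i\le n$ and $\ell\in\{x_i,\lnot x_i\}$, with fresh contours $a_\ell$ and $b_\ell$,
\[
q_{i+1}\to b_\ell,\quad b_\ell\to q_i,\quad a_\ell\to q_i,\quad \lnot\lnot(a_\ell\to\ell),\quad T(a_\ell,b_\ell).
\]
\item For each clause $\ell_1\lor\dots\lor\ell_k$, with $e_0=q_n$ and fresh contours $e_1,\dots,e_k$,
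\[
e_{j-1}\to\dec{e_j},\quad \lnot\lnot(\ell_j\lor e_j)\quad(1\le j\le k),\qquad e_k\to q_{n+1}.
\]
\end{enumerate}
We show that $\Gamma\Rightarrow q_1$ is invalid if, and only if, $\Phi$ is true.

Take a countermodel. By (2), it satisfies $q_{i+1}\to q_i$. For $0\le i\le n$, say that a world has \emph{level} $i$ if it forces $q_1,\dots,q_i$ but not $q_{i+1}$. Such a world decides $x_1,y_1,\dots,x_i,y_i$. We prove by downward induction on $i$ that the rest of $\Phi$ is true under these values. Since the root has level $0$, this proves $\Phi$.

Let $v$ have level $n$, and suppose that its values falsify a clause. By (3), all leaves above $v$ force $e_1,\dots,e_k$. If $v$ forces $e_{j-1}$, it decides $e_j$, and so it forces $e_j$. As $v$ forces $e_0$, it forces $e_k$ and then $q_{n+1}$, a contradiction. Now let $v$ have level $i-1$, and let $\ell\in\{x_i,\lnot x_i\}$. The contour $b_\ell$ is false at $v$ and true at all leaves. By $T(a_\ell,b_\ell)$, the world $v$ sees a world $w$ where $a_\ell$ is true and $b_\ell$ is false. Then $w$ has level $i$, keeps the values decided at $v$, and decides $x_i$ in accordance with $\ell$. The induction hypothesis for both choices of $\ell$ gives the claim for $v$.

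Conversely, let $\Phi$ be true, and fix a winning choice of each $y_i$ as a function of $x_1,\dots,x_i$. Take the binary tree of assignments to $x_1,\dots,x_n$, with the root at depth $0$, and put one further leaf above each world of depth $n$. Every branch carries an assignment satisfying $\Psi$. We colour each branch as follows.
\begin{itemize}
\item $q_i$ is true from depth $i$ on.
\item $x_i$ and $y_i$ are true from depth $i$ on if the assignment makes them true, and nowhere otherwise.
\item Let $\ell\in\{x_i,\lnot x_i\}$. If $\ell$ is true, then $a_\ell$ is true from depth $i$ on and $b_\ell$ from depth $i+1$ on. Otherwise $a_\ell$ is true nowhere and $b_\ell$ from depth $i$ on.
\item Let $\ell_h$ be the first true literal of a clause. Then $e_j$ is true from depth $n$ on if $j<h$, nowhere if $j=h$, and only at the leaf if $j>h$.
\end{itemize}
These colours agree on common parts of branches. A world that does not decide both $a_\ell$ and $b_\ell$ sees a world of depth $i$ where $a_\ell$ is true and $b_\ell$ is false. So $T(a_\ell,b_\ell)$ holds. If $e_{j-1}$ is true at a world other than a leaf, then this world has depth $n$ and $j\le h$, so it decides $e_j$. Since $k\ge h$, the contour $e_k$ is true at leaves only. The remaining diagrams hold directly by the definition of the colours, and the root does not force $q_1$. \qed
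\end{proof}

\section{Conclusion}
\label{sec:conc}

We determined which sets of diagrams extend the pure Euler diagrams to all of intuitionistic propositional logic under conjunction and erasure. There are exactly three obstacles, and each of them yields countermodels consisting of a root and few leaves. As a result, the entailment problem of every finite extension is either coNP-complete or PSPACE-complete.

The classification of unitary diagrams shows what the distinction between missing and shaded zones contributes. A missing zone above a plain zone forbids a colour at the leaves while allowing it at earlier worlds. A missing zone between a visible and a shaded zone demands an intermediate world. Over the pure Euler diagrams, neither effect alone takes reasoning beyond coNP, while the two together give the whole logic.

Two restrictions remain. First, our classification assumes that all pure Euler diagrams are available. Without them, Schaefer's tractable cases appear, and Theorem~\ref{thm:two} shows that PSPACE-hardness can arise even where the classical problem is tractable. We do not have a classification in that setting. Second, for compound diagrams, Theorem~\ref{thm:dichotomy} concerns succedents consisting of one positive literal. We leave open whether a dichotomy also holds for arbitrary unitary succedents, as it does in Corollary~\ref{cor:unitary}.

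\begin{thebibliography}{18}

\bibitem{Bezhanishvili2006}
Bezhanishvili, N.: Lattices of Intermediate and Cylindric Modal Logics. Ph.D. thesis, University of Amsterdam (2006)

\bibitem{Fragments2026}
Bezhanishvili, N., ten Cate, B., Ganguly, A., Meier, A.: Modal fragments. arXiv:2603.05055 (2026)

\bibitem{Cebotari2006}
Cebotari, V.: Criterion of parametrical completeness in the 6-element non-chain extension of intuitionistic logic of A.~Heyting. Bul. Acad. \c{S}tiin\c{t}e Repub. Mold. Mat., no.~3, 45--50 (2006)

\bibitem{Chagrov1997}
Chagrov, A., Zakharyaschev, M.: Modal Logic. Oxford University Press (1997)

\bibitem{Claessen2015}
Claessen, K., Ros\'en, D.: SAT modulo intuitionistic implications. In: LPAR-20. LNCS, vol.~9450, pp.~622--637. Springer (2015)

\bibitem{Ghilardi1995}
Ghilardi, S., Zawadowski, M.: A sheaf representation and duality for finitely presented Heyting algebras. J. Symb. Log. 60(3), 911--939 (1995)

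\bibitem{Howse2005}
Howse, J., Stapleton, G., Taylor, J.: Spider diagrams. LMS J. Comput. Math. 8, 145--194 (2005)

\bibitem{Linker2020}
Linker, S.: Intuitionistic Euler-Venn diagrams (extended). arXiv:2002.02929 (2020)

\bibitem{Mints1992}
Mints, G.: Complexity of subclasses of the intuitionistic propositional calculus. BIT 32, 64--69 (1992)

\bibitem{Pitts1992}
Pitts, A.M.: On an interpretation of second order quantification in first order intuitionistic propositional logic. J. Symb. Log. 57(1), 33--52 (1992)

\bibitem{Post1941}
Post, E.L.: The Two-Valued Iterative Systems of Mathematical Logic. Princeton University Press (1941)

\bibitem{Ratsa1971}
Ratsa, M.F.: A criterion for functional completeness in the intuitionistic propositional logic (in Russian). Dokl. Akad. Nauk SSSR 201, 794--797 (1971)

\bibitem{Schaefer1978}
Schaefer, T.J.: The complexity of satisfiability problems. In: STOC 1978, pp.~216--226. ACM (1978)

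\bibitem{Schubert2024}
Schubert, A., Urzyczyn, P., Zdanowski, K.: Between proof construction and SAT-solving. arXiv:2405.05670 (2024)

\bibitem{Shin1994}
Shin, S.J.: The Logical Status of Diagrams. Cambridge University Press (1994)

\bibitem{Statman1979}
Statman, R.: Intuitionistic propositional logic is polynomial-space complete. Theor. Comput. Sci. 9, 67--72 (1979)

\bibitem{Visser1996}
Visser, A.: Uniform interpolation and layered bisimulation. In: G\"odel '96. Lecture Notes in Logic, vol.~6, pp.~139--164. Springer (1996)

\bibitem{NNIL1995}
Visser, A., van Benthem, J., de Jongh, D., Renardel de Lavalette, G.R.: NNIL, a study in intuitionistic propositional logic. In: Modal Logic and Process Algebra, pp.~289--326. CSLI (1995)

\end{thebibliography}

\end{document}
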